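\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\dd}{\mathrm{D}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sU}{\mathsf{U}}
\newcommand{\be}{\mathbf{e}}
\DeclareMathOperator{\nm}{nm}

\title{Vocabulary In-Context Learning in Deep Softmax Transformers:\\ Universality under Guidance}
\author{Claude}
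\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Can a frozen Transformer be made to compute an arbitrary function by choosing its context from a finite vocabulary? Ma, Xu and Cai proved that it can for one attention layer with an element-wise activation and a dense positional encoding, and they left open softmax attention, depth and rotary encodings. We study the full decoder architecture. One context never gives it the universal approximation property (UAP). We prove that two contexts do, when their outputs are combined by classifier-free guidance with an unrestricted scale. If the heads and the vocabulary exceed explicit sizes, then at every depth of at least two, and for almost all weights, the guided output approximates every continuous function. This holds with rotary, sinusoidal or no positional encoding. The negative context comes from a sequence that is independent of the weights and the target, and the positive context is a rearrangement of it. From depth three on, with the standard rotary encoding or none, the same holds for functions of text. The guided model can then imitate, up to any fixed length, every language model with the same output matrix. Without positional encoding, both depth thresholds are sharp and the causal mask is necessary.
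\end{abstract}

\section{Introduction}

A language model is usually adapted to a task by changing its context while its weights stay fixed. In approximation theory this raises a basic question: which functions of the query can be reached by varying the context? Most positive answers either design the weights for the purpose or allow the context to contain arbitrary real vectors. The user of a language model has neither freedom.

Ma, Xu and Cai \cite{ma} formalized this situation as vocabulary in-context learning (VICL). For one attention layer they proved that the UAP fails without positional encoding. They also proved that it holds when the activation is element-wise, the weights have a block structure, and the encoded tokens form a dense set. They asked what happens with several layers, with softmax attention, and with rotary positional encoding (RoPE).

We treat the three extensions together, including feed-forward blocks and normalization. Taken literally, the question has a negative answer, because the outputs of such a model are uniformly Lipschitz in the query. Some amplification is needed, and on an open set of weights even rescaling and shifting the output is not enough. Practitioners already use a different kind of amplification. In \emph{classifier-free guidance} \cite{ho,sanchez}, the model is run with a positive context $p$ and a negative context $p'$, and one returns
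\begin{equation}\label{eq:cfg}
\T_\gamma(x;p,p')=\T(x;p')+\gamma\big(\T(x;p)-\T(x;p')\big),\qquad \gamma>0.
\end{equation}
We show that this rule makes almost every frozen decoder universal.

\subsection{Contributions}
\begin{enumerate}
\item We show that rearranging the words of a context can move the key--value cache, above the first layer, in essentially any direction and with any polynomial precision (Proposition~\ref{prop:control}). This needs only a rank condition, which holds for almost all weights (Lemma~\ref{lem:generic}).
\item We deduce that guided VICL has the UAP for almost every softmax Transformer with at least two layers (Theorem~\ref{thm:vector}). With three or more layers it approximates any function on any finite set of texts (Theorem~\ref{thm:text}). With RoPE and heads of dimension $128$, a vocabulary of $129$ words is enough, however deep and wide the model is.
\item We show that the ingredients are needed. A single context or a bounded scale never suffices (Theorem~\ref{thm:plain}). Without positional encoding, the UAP is lost below these depths, and at every depth if the causal mask is removed (Theorem~\ref{thm:order}).
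\end{enumerate}

\subsection{Related Works}

\paragraph{Universality of prompting.}
Specially constructed Transformers are universal under real-valued prompts \cite{wang,petrov,nakada}, and one such model is Turing complete under discrete prompts with chain of thought \cite{qiu}. For random weights, Hsu and Lai \cite{hsu} obtain universal approximation from real-valued prompts to one attention layer. Liu, Andoni and Hsu \cite{liu} show that a random Transformer simulates smaller ones through a choice of input embedding. The closest work to ours is \cite{ma}. To our knowledge, no earlier universality theorem for deep softmax Transformers allows both generic weights and contexts from a fixed vocabulary.

\paragraph{Limits of prompting.}
Lipschitz bounds that do not depend on the length \cite{castin} limit what a prompt can achieve \cite{meyer}. Theorem~\ref{thm:plain}(a) is an instance of this known mechanism. Yu et al.\ \cite{yu} show that after a long discrete prompt, queries with the same length and last token receive almost the same output. Theorem~\ref{thm:text} shows that the vanishing differences between such queries can still be controlled.

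\paragraph{Positional encoding.}
A causal mask lets a Transformer recover positional information \cite{haviv,kazemnejad}, and generic decoders map distinct texts to distinct states \cite{nikolaou}. We use the analyticity argument of the latter work, and we need a quantitative form of its conclusion (Lemma~\ref{lem:separate}).

\paragraph{Control theory.}
Prompting was posed as a control problem in \cite{bhargava}, and averaged dynamics of the cache appear in \cite{blumer}. Generating motion by Lie brackets is the idea of the Chow--Rashevskii theorem \cite{agrachev}. It was applied to generic residual networks in \cite{cuchiero}. The words by which we realize brackets are variants of the Thue--Morse words, taken from the identities of Mal'cev and of Neumann and Taylor for nilpotent semigroups \cite{neumann}.

\subsection{Outline}
Section~\ref{sec:2} defines the model and the rank condition. Section~\ref{sec:3} gives the negative results and Section~\ref{sec:4} the positive ones. Section~\ref{sec:5} discusses limitations. Complete proofs are in the appendices.

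\section{Background Materials}\label{sec:2}

\subsection{Notations}

\paragraph{Vocabulary and queries.}
The vocabulary $\cV$ is finite, and the word $a\in\cV$ has embedding $e_a\in\R^D$. A \emph{text} is a nonempty finite sequence of words. A context $p$ is a text, and the query is appended to it. The query is either a vector $x\in\R^{d_x}$, which forms one token with embedding $Ex+\bar e$, or a text $x$. As in \cite{ma}, the context need not consist of examples of the target.

\paragraph{Positional encoding.}
Fix $\omega\in\R^r$. Position $j=0,1,\dots$ has \emph{phase} $j\omega\in(\R/2\pi\Z)^r$. The closure of the phases is a compact group $G$, with Haar probability measure $d\varphi$. The absolute encoding is a trigonometric polynomial $\cP(\varphi)\in\R^D$, possibly zero. The rotary encoding of layer $l$ is a block-diagonal matrix $R_l(\varphi)$, each block of which is $1$ or a plane rotation by a coordinate of $\varphi$. These data are fixed and are not counted as weights. \emph{No positional encoding} means $\omega=0$ and $\cP=0$.

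We call $\omega$ \emph{Diophantine} if there are $c,C>0$ such that, for all nonzero $k\in\Z^r$, the distance from $k\cdot\omega$ to $2\pi\Z$ is either $0$ or at least $c|k|^{-C}$. Almost every $\omega$ is Diophantine, and so is every $\omega$ with algebraic entries \cite[Theorem~3.1]{baker}. This includes $\omega=0$ and the standard RoPE frequencies \cite{su}, which are rational powers of $10000$ with $\omega_1=1$.

\paragraph{Transformers.}
There are $L$ layers with $H\ge2$ heads of dimension $d_h\ge3$, and $D=Hd_h$. Let $\nm(z)=z/\sqrt{z\cdot z+\varepsilon_0}$ be RMS normalization with a fixed $\varepsilon_0>0$; its gains are absorbed into the adjacent weights. If the token at position $j$ has embedding $e$, we put $z_j^1=e+\cP(j\omega)$ and
\begin{equation}\label{eq:model}
\begin{aligned}
w_j^l&=\nm(z_j^l),\qquad q_j^{lh}=R_l(j\omega)Q^{lh}w_j^l,\\
v_j^{lh}&=\frac{\sum_{i\le j}\exp\big(q_j^{lh}\cdot R_l(i\omega)K^{lh}w_i^l\big)V^{lh}w_i^l}{\sum_{i\le j}\exp\big(q_j^{lh}\cdot R_l(i\omega)K^{lh}w_i^l\big)},\\
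y_j^l&=z_j^l+\sum_hO^{lh}v_j^{lh},\qquad z_j^{l+1}=y_j^l+W^lg^l\big(\nm(y_j^l)\big).
\end{aligned}
\end{equation}
Here $Q^{lh},K^{lh},V^{lh}\in\R^{d_h\times D}$ and $O^l=[O^{l1}\cdots O^{lH}]\in\R^{D\times D}$. Groups of heads in a layer may share $K$ and $V$. The map $g^l$ is real analytic jointly in its input and its own parameters, as for GELU, SiLU and SwiGLU blocks. The output $\T(x;p)\in\R^{d_y}$ is $U\nm(z^{L+1})$ at the last position. The vector $\theta$ collects all weights, including the embeddings, and ``almost every'' refers to Lebesgue measure in $\theta$.

For fixed $\theta$, we write $\cT_*$ for the class of functions $\T(\cdot;p)$, and $\cT_*^{\rm gd}$ for the class of guided functions \eqref{eq:cfg}. A class has the \emph{UAP} if it is dense in $C(\cK,\R^{d_y})$ for every compact $\cK\subset\R^{d_x}$. It has the \emph{UAP for texts} if it approximates every map from a finite set of texts to the range of $U$.

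\begin{lemma}\label{lem:analytic}
Let $\cK$ and $\Theta$ be closed balls of vector queries and of weights. The hidden states and the output extend holomorphically in $(x,\theta)$ to a complex neighborhood of $\cK\times\Theta$, on which they are bounded. The neighborhood and the bound do not depend on the context. The same holds in $\theta$ for text queries.
\end{lemma}

\subsection{Contexts as Controls of the Cache}

Let $\mathcal H$ be the Banach space of bounded holomorphic functions $\psi(\varphi,w)$ on $\{|\operatorname{Im}\varphi|_\infty<1,\ |w|<2\}$ that are $2\pi$-periodic in $\varphi$. Put $\mathcal B=(\mathcal H^*)^L$. Let $\delta^l(\varphi,w)\in\mathcal B$ be evaluation at $(\varphi,w)$, placed in component $l$. It is a bounded holomorphic function of $(\varphi,w)$. An element of $\mathcal B$ is \emph{real} if it is real on all functions that are real at real points. The \emph{cache} of a context $p$ of length $n$ is
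\[
M(p)=\frac1n\sum_{j<n}\sum_{l=1}^L\delta^l(j\omega,w_j^l).
\]
A new token with phase $\varphi$ sees the context only through $M=M(p)$ and $t=1/n$. Indeed, its head $(l,h)$ evaluates component $l$ of $M+t\delta^l(\varphi,w^l)$ on
\begin{equation}\label{eq:test}
\psi_q^{lh}(\varphi',w)=\exp\big(q\cdot R_l(\varphi')K^{lh}w\big)\,(1,V^{lh}w),
\end{equation}
where $q$ is its query vector, and divides the last $d_h$ entries by the first. So its states are functions $w^l(e,\varphi,M,t)$, and $w^l$ involves only the components of $M$ below $l$. For $a\in\cV$ define
\[
w^l_{a,\varphi}(M)=w^l(e_a,\varphi,M,0),\qquad X_{a,\varphi}(M)=\sum_{l=1}^L\delta^l\big(\varphi,w^l_{a,\varphi}(M)\big).
\]
Appending $a$ to a long context adds to the cache a small multiple of the vector field $X_{a,\varphi}$. This field is homogeneous of degree $0$ in $M$.

Fix a \emph{filler word} $o\in\cV$ and put $X_o=\int_GX_{o,\varphi}\,d\varphi$. The equation $M_*=X_o(M_*)$ defines $M_*$ one component at a time, and each component is a probability measure. All denominators are positive at $M_*$. Hence $w^l(e,\varphi,M,t)$ is holomorphic and bounded for $(M,t)$ near $(M_*,0)$ and $(e,\varphi)$ near any compact real set.

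\begin{lemma}\label{lem:filler}
Let $o^n$ consist of $n$ copies of $o$. Then $M(o^n)\to M_*$. If $\cP=0$ and $\omega$ is Diophantine, then $\|M(o^n)-M_*\|=O(1/n)$.
\end{lemma}

\subsection{A Rank Condition}

We need word order to matter: the influence of one word on another should be sufficiently different from the reverse influence. Let $L\ge2$ and let $\Phi\subset G$ be finite. For $\alpha=(a,\varphi)$ and $\beta$ in $\cV\times\Phi$, put $\alpha^\circ=(o,\varphi)$ and
\[
c_{\alpha\beta}=\big(\dd w^l_\alpha(M_*)X_\beta(M_*)\big)_{l=2}^L\in\R^{(L-1)D},
\]
where $\dd$ denotes the derivative. Given vectors $\zeta_\alpha\in\R^{(L-1)D}$, put $F(\alpha,\beta)=\zeta_\alpha\cdot c_{\alpha\beta}$ and
\[
\widehat F(\alpha,\beta)=F(\alpha,\beta)-F(\alpha,\beta^\circ)-F(\alpha^\circ,\beta)+F(\alpha^\circ,\beta^\circ).
\]
We call $\Phi$ \emph{nondegenerate} if $\widehat F$ is symmetric only when all $\zeta_\alpha$ vanish. This says that one finite matrix has full column rank.

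\begin{assumption}\label{ass}
The union of the nondegenerate sets is dense in $G$.
\end{assumption}

\begin{lemma}\label{lem:generic}
Let $L\ge2$. Assumption~\ref{ass} holds for almost every $\theta$ in each of the following cases.
\begin{itemize}
\item[\rm(V1)] $\#\cV\ge2(L-1)(D+H)+3$, with any of the above positional encodings or none.
\item[\rm(V2)] $\#\cV\ge d_h+1$, $\cP=0$, every $R_l(\varphi)$ rotates the first coordinate plane by $\varphi_1$, and $\omega_1/\pi$ is irrational.
\end{itemize}
\end{lemma}

\section{The Non-Universal Approximation Property without Guidance or Order}\label{sec:3}

We first show that neither the subtraction nor the large scale in \eqref{eq:cfg} can be dropped. Below, $\be_i$ is the $i$th coordinate vector.

\begin{theorem}\label{thm:plain}
\begin{itemize}
\item[\rm(a)] For every $\theta$, the class $\cT_*$ is uniformly bounded and uniformly Lipschitz on each closed ball $\cK$. It is therefore nowhere dense in $C(\cK,\R^{d_y})$.
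\item[\rm(b)] Let $d_y=1$. On a nonempty open set of weights, $u\mapsto\T(u\be_1;p)$ is increasing on $[0,1]$ for every $p$. For these weights, even the functions $\gamma\T(\cdot;p)+c$ with $\gamma,c\in\R$ lack the UAP.
\item[\rm(c)] Let $d_y=1$. For every $\theta$ there is $c>0$ such that, for all integers $J\ge1$, if $|\T_\gamma(u\be_1;p,p')-\cos(J\pi u)|\le\frac12$ on $[0,1]$, then $1+\gamma\ge c\exp(cJ)$.
\end{itemize}
\end{theorem}

Guidance is of no use when the context acts through a bounded number of real parameters. The next result extends the negative theorem of \cite{ma} to guided and to deep models.

\begin{theorem}\label{thm:order}
Suppose there is no positional encoding, and let $\theta$ be arbitrary.
\begin{itemize}
\item[\rm(a)] If $L=1$, or if $L$ is arbitrary and the causal mask is removed, then $\cT_*^{\rm gd}$ lacks the UAP.
\item[\rm(b)] If $L\le2$, $\#\cV\ge2$ and $U\ne0$, then $\cT_*^{\rm gd}$ lacks the UAP for texts.
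\end{itemize}
\end{theorem}

Both theorems are proved in Appendix~\ref{app:C}. The first follows from Lemma~\ref{lem:analytic}, and the second from a dimension count.

\section{The Universal Approximation Property of $\cT_*^{\rm gd}$}\label{sec:4}

In Appendix~\ref{app:contexts} we construct \emph{reference contexts} $p'_m$, of lengths $n_m\to\infty$, which depend only on $\cV$ and $\omega$. A \emph{rearrangement} of $p'_m$ has the same words, with the same multiplicities, in any order.

\begin{theorem}\label{thm:vector}
Let $L\ge2$ and $d_h\ge\max\{2d_x+1,\ d_x+d_y\}$, and assume {\rm(V1)} or {\rm(V2)}. Then $\cT_*^{\rm gd}$ has the UAP for almost every $\theta$. More precisely, for such $\theta$, let $\cK\subset\R^{d_x}$ be compact, $f:\cK\to\R^{d_y}$ continuous and $\varepsilon>0$. For every sufficiently large $m$ there are a rearrangement $p$ of $p'_m$ and $\gamma>0$ such that
\[
|\T_\gamma(x;p,p'_m)-f(x)|<\varepsilon\qquad\text{for all }x\in\cK.
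\]
\end{theorem}

\begin{theorem}\label{thm:text}
Let $L\ge3$ and $\cP=0$, let $\omega$ be Diophantine, and assume {\rm(V1)} or {\rm(V2)}. Then $\cT_*^{\rm gd}$ has the UAP for texts for almost every $\theta$. More precisely, for such $\theta$, let $\cX$ be a finite set of texts, $f:\cX\to\operatorname{range}(U)$ and $B>0$. For infinitely many $m$ there are a rearrangement $p$ of $p'_m$ and $0<\gamma\le n_m^{O(1)}$ such that
\[
|\T_\gamma(x;p,p'_m)-f(x)|\le n_m^{-B}\qquad\text{for all }x\in\cX.
\]
\end{theorem}

The exceptional weights do not depend on the target, and the size of the model does not depend on the number or the length of the texts. Each query is given once, without any special encoding. We record two consequences. The second involves no guidance scale.

\begin{corollary}\label{cor}
\begin{itemize}
\item[\rm(a)] In Theorem~\ref{thm:text}, let the outputs be next-word logits. Take any language model whose logits lie in the range of $U$, for instance a Transformer of any depth with the same output matrix. Given $J$ and $\varepsilon>0$, there are $p,p',\gamma$ such that, on every input of length at most $J$, the next $J$ words of the guided model and of the target model have laws within $\varepsilon$ in total variation.
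\item[\rm(b)] In Theorem~\ref{thm:vector}, let $d_y=1$, and let $\cK_1,\dots,\cK_J$ be disjoint compact sets. There are contexts $p_1,\dots,p_J$ such that $\arg\max_i\T(x;p_i)=j$ for all $j$ and all $x\in\cK_j$.
\end{itemize}
\end{corollary}

Both theorems rest on one statement about the cache. Let $\cE$ be the closed real span of the differences $\delta^l(\varphi,w)-\delta^l(\varphi,w')$, where $l\ge2$, $\varphi\in G$, and $w,w'$ lie in the real open unit ball. It contains every change that one could make by overwriting hidden states above the first layer.

\begin{proposition}\label{prop:control}
Suppose Assumption~\ref{ass} holds. For a rearrangement $p$ of $p'_m$, write $\Delta=M(p)-M(p'_m)$, and let $\Delta^1$ be its first component.
\begin{itemize}
\item[\rm(a)] Let $\eta\in\cE$ and $\varepsilon>0$. There is $k\ge1$ such that, for all large $m$, some $p$ satisfies $\|m^{k/2}\Delta-\eta\|<\varepsilon$.
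\item[\rm(b)] Let $(\eta_m)$ be bounded in $\cE$, let $C>0$, and let $\Pi$ evaluate the components $l\ge2$ on finitely many functions in $\mathcal H$. Fix any sufficiently large $k$ and put $\lambda=m^{-k/2}$. For all large $m$, some $p$ satisfies
\[
\|\Delta\|=O(\lambda),\qquad \|\Delta^1\|+|\Pi(\Delta-\lambda\eta_m)|=O(\lambda m^{-C}).
\]
\end{itemize}
\end{proposition}

We describe the idea here and give the proofs in Appendix~\ref{app:E}. Exchanging two adjacent stretches of a long context changes the cache by a Lie bracket of their vector fields. By the rank condition, combinations of these brackets displace the state of one word in one layer and leave everything else fixed. Further brackets differentiate this displacement repeatedly, and by analyticity the derivatives span a dense subspace of $\cE$. The reference context consists of filler words followed by many slots, each holding one of two anagrams. Switching a slot adds a small multiple of one bracket. This gives (a).

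A change of the last component of the cache by a differential operator $\pi(\partial_w)$ changes the output through the values and gradients of the polynomial $\pi$ at points determined by the query. Theorem~\ref{thm:vector} then follows from polynomial approximation.

Texts are harder, since the points belonging to different texts may be only $n_m^{-C}$ apart. Interpolating between them magnifies errors by a large power of $n_m$, so the precision in (b) is needed. We obtain it by showing that, at $M_*$, every bracket is a combination of brackets of arbitrarily high order. These provide moves in all directions over a wide range of scales, and the error can be halved repeatedly.

\section{Conclusion}\label{sec:5}

For deep softmax decoders, VICL with one context is never universal, while VICL with guidance is universal for almost all weights. Guided VICL needs sensitivity to word order, and from two layers on, the causal mask supplies enough of it without any positional encoding.

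These are results about expressive power in exact arithmetic. The scale $\gamma$ can be far larger than the values used in practice, and Theorem~\ref{thm:plain}(c) shows that this is unavoidable. We do not bound the context length in terms of the complexity of the target. It remains open whether a polynomial length suffices, whether two words suffice, and whether the results extend to non-analytic feed-forward blocks such as ReLU.

\appendix

\section{Table of Notations}

\begin{center}
\begin{tabular}{ll}
\toprule
Notation & Meaning\\
\midrule
$\cV$, $o$ & Vocabulary and filler word\\
$L$, $H$, $d_h$, $D$ & Depth, number of heads, head dimension, width\\
$\omega$, $G$, $\cP$, $R_l$ & Frequencies, phase group, absolute and rotary encodings\\
$\cT_*$, $\cT_*^{\rm gd}$ & Functions obtained without and with guidance\\
$M(p)$, $M_*$ & Cache of $p$ and limiting cache of the filler\\
$X_{a,\varphi}$, $X_\chi$ & Vector fields of a word and of a coloring\\
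$\cE$, $\cW$ & Cache changes above layer one, and span of the brackets at $M_*$\\
$p'_m$, $n_m$ & Reference context and its length\\
\bottomrule
\end{tabular}
\end{center}

\section{Proofs for Section~\ref{sec:2}}\label{app:B}

\subsection{Proof of Lemma~\ref{lem:analytic}}

For real data, $|w_j^l|<1$ and each head returns an average. So all states and scores lie in compact sets that do not depend on the input length. The maps $\nm$ and $g^l$ extend to fixed complex neighborhoods of these sets. If bounded scores have imaginary parts of modulus at most $\pi/3$, the average of their exponentials has real part bounded below by a positive constant.

Regard a sublayer as a function of the weights and of the sequence of states, with the maximum norm over positions. By the above, it is holomorphic and uniformly bounded on a ball of fixed radius around each real input that occurs. By Cauchy's estimate it is uniformly Lipschitz on the ball of half that radius. Composing the finitely many sublayers proves the lemma. \qed

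\subsection{Proof of Lemma~\ref{lem:filler}}

Suppose that the components below $l$ converge. The token at position $j$ sees $M(o^j)$ with $t=1/j$, so $w_j^l-w^l_{o,j\omega}(M_*)\to0$. Since $(j\omega)$ is equidistributed in $G$, component $l$ converges as well.

If $\cP=0$, then by induction on $l$ all positions have the same state $w^l$, because every head averages equal values. Let $\|\psi\|\le1$. The $k$th Fourier coefficient of $\psi(\cdot,w^l)$ has modulus at most $\exp(-|k|_1)$. If $k\cdot\omega\in2\pi\Z$, the $k$th character equals $1$ on $G$. Otherwise its integral over $G$ is zero, and its average over the first $n$ phases is $O(|k|^C/n)$. Summing over $k$ gives the rate. \qed

\subsection{Proof of Lemma~\ref{lem:generic}}

The vectors $c_{\alpha\beta}$ are real analytic in $\theta$, and a nonzero real analytic function vanishes only on a null set. It therefore suffices to find, for each $\varphi_0\in G$, one finite set $\Phi\ni\varphi_0$ and one $\theta$ for which $\Phi$ is nondegenerate. We then let $\varphi_0$ range over a countable dense set.

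\paragraph{Step (1): Weak attention.}
Take $W^l=0$, $O^l=uI$ and $V^{lh}=V:=[I_{d_h}\ 0]$. Then $z^{l+1}-z^l=uv^l$, where $v^l$ stacks the head outputs. The state $z^1$ does not depend on $M$, and $\dd\nm$ is invertible. So for $u\ne0$, the vector $c_{\alpha\beta}$ is obtained from
\[
\tilde c_{\alpha\beta}=\big(\dd v^l_\alpha(M_*)X_\beta(M_*)\big)_{l=1}^{L-1}
\]
by an invertible matrix that depends only on $\alpha$. Thus we may use $\tilde c$ in place of $c$. Since $\tilde c$ is continuous in $u$ and full rank is an open condition, we may then take $u=0$.

At $u=0$, the state of $\alpha=(a,\varphi)$ in every layer is $w_\alpha=\nm(e_a+\cP(\varphi))$. Let $S^{lh}(\alpha,\beta)$ be the score of the query $\alpha$ and the key $\beta$. The $(l,h)$ block of $\tilde c_{\alpha\beta}$ is $\exp(S^{lh}(\alpha,\beta))(Vw_\beta-v_\alpha^{lh})$, divided by a positive number independent of $\beta$. Hence
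\begin{equation}\label{eq:F}
F(\alpha,\beta)=\sum_{l<L}\sum_h\exp\big(S^{lh}(\alpha,\beta)\big)\,\ell_\alpha^{lh}(Vw_\beta),
\end{equation}
where $\ell_\alpha^{lh}$ is affine and its linear part is a positive multiple of the $(l,h)$ block of $\zeta_\alpha$. We will choose the other weights so that, for \emph{arbitrary} affine $\ell_\alpha^{lh}$ in \eqref{eq:F}, symmetry of $\widehat F$ forces all linear parts to vanish. In both cases below, $w_\alpha=w_a$ depends only on the word and can be any point of the open unit ball.

\paragraph{Step (2): Case (V1).}
Take $\Phi=\{\varphi_0\}$, so that the rotations cancel in the scores. Fix distinct numbers $\kappa_{lh}>0$. With $K^{lh}=V$ and a large parameter $\Lambda$, choose $Q^{lh}$ so that
\[
S^{lh}(a,b)=\Lambda\sigma_{ab}+\kappa_{lh}w_{a,3}w_{b,3},\qquad \sigma_{ab}=w_{a,1}w_{b,2}-w_{a,2}w_{b,1}.
\]
Then $F(a,b)=\exp(\Lambda\sigma_{ab})f_a(w_b)$, where
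\[
f_a(w)=\sum_{l<L}\sum_h\exp(\kappa_{lh}w_{a,3}w_3)\,\ell_a^{lh}(Vw).
\]
This function has $N_0=(L-1)(D+H)$ coefficients. If $w_{a,3}\ne0$, the corresponding $N_0$ functions of $w$ are linearly independent.

Choose a second word $o'\ne o$. Put $w_o$ and $w_{o'}$ on the third axis, so that all the numbers $\kappa_{lh}w_{o,3}$ and $\kappa_{lh}w_{o',3}$ are distinct and nonzero. Call the remaining words \emph{ordinary}. Place them at the vertices of a regular $(2N_0+1)$-gon centered at $0$ in the first coordinate plane, using every vertex. For each ordinary $a$, select $N_0$ words $b$ with $\sigma_{ab}>0$. Now perturb the ordinary points slightly, keeping these inequalities, so that:
\begin{itemize}
\item[(i)] if $a$ is ordinary and $f_a$ vanishes at its $N_0$ selected points, then its coefficients vanish;
\item[(ii)] if $f_o-f_{o'}$ is constant on the ordinary points, then the coefficients of $f_o$ and $f_{o'}$ vanish.
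\end{itemize}
This is possible because each requirement follows from the nonvanishing of a determinant, of size $N_0$ or $2N_0+1$. By linear independence, each determinant is a nonzero analytic function of the ordinary points.

Symmetry of $\widehat F$ is equivalent to
\begin{equation}\label{eq:sym}
\exp(\Lambda\sigma_{ab})f_a(w_b)-\exp(-\Lambda\sigma_{ab})f_b(w_a)=s_a-s_b,\qquad s_a:=f_a(w_o)-f_o(w_a).
\end{equation}
Suppose that \eqref{eq:sym} has a solution with coefficient vector of norm one for arbitrarily large $\Lambda$, and pass to a limit of these vectors. If $\sigma_{ab}>0$, dividing by $\exp(\Lambda\sigma_{ab})$ shows that $f_a(w_b)=0$ in the limit. By (i), the coefficients of every ordinary word vanish. For ordinary $a$ and $b=o'$, equation \eqref{eq:sym} does not involve $\Lambda$, and it now reads $f_o(w_a)-f_{o'}(w_a)=-s_{o'}$. By (ii), all coefficients vanish, which is a contradiction. So every large $\Lambda$ works.

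\paragraph{Step (3): Case (V2).}
Choose the points $w_a$ with last coordinate $1/2$, with distinct nonzero first coordinates, and with the vectors $Vw_a$ affinely spanning $\R^{d_h}$. Choose $\kappa_{lh}$ so that all products $\kappa_{lh}w_{a,1}$ are distinct. Put $K^{lh}w=2w_D\be_1$ and $Q^{lh}w=(2\Lambda w_D+\kappa_{lh}w_1)\be_2$. For $\alpha=(a,\varphi)$ and $\beta=(b,\varphi')$ we get
\[
S^{lh}(\alpha,\beta)=(\Lambda+\kappa_{lh}w_{a,1})\sigma,\qquad\sigma=\sin(\varphi'_1-\varphi_1).
\]
The first coordinate maps $G$ onto the circle. So we can choose $\Phi\ni\varphi_0$ such that, for each $\varphi\in\Phi$, the number $\sigma$ takes at least $2(L-1)H$ distinct positive values as $\varphi'$ ranges over $\Phi$.

Write $\zeta_\alpha^{lh}$ for the linear part of $\ell_\alpha^{lh}$. Then $\widehat F(\alpha,\beta)=\exp(\Lambda\sigma)f(\alpha,\beta)$, where
\[
f(\alpha,\beta)=\sum_{l<L}\sum_h\Big(\exp(\kappa_{lh}w_{a,1}\sigma)\zeta_\alpha^{lh}-\exp(\kappa_{lh}w_{o,1}\sigma)\zeta_{\alpha^\circ}^{lh}\Big)\cdot V(w_b-w_o).
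\]
Symmetry means $f(\alpha,\beta)=\exp(-2\Lambda\sigma)f(\beta,\alpha)$. If there were solutions $\zeta$ of norm one for arbitrarily large $\Lambda$, a limit of them would satisfy $f(\alpha,\beta)=0$ whenever $\sigma>0$. Fix $b$, and fix $\alpha$ with $a\ne o$. As a function of $\sigma$, $f$ is a sum of $2(L-1)H$ real exponentials with distinct exponents, and it has at least that many zeros. By Rolle's theorem all its coefficients vanish. The vectors $V(w_b-w_o)$ span $\R^{d_h}$, so $\zeta_\alpha=\zeta_{\alpha^\circ}=0$. Thus $\zeta=0$, which is again a contradiction. \qed

\section{Proofs for Section~\ref{sec:3}}\label{app:C}

\subsection{Proof of Theorem~\ref{thm:plain}}

(a) Lemma~\ref{lem:analytic} and Cauchy's estimate give the bounds. By the Arzel\`a--Ascoli theorem, the closure of the class is compact, so it has empty interior.

(b) Take $O^l=0$, $W^l=0$, $E\be_1=\be_1$ and $U=\be_1^\top$. Since $\dd\nm$ is positive definite, the derivative in $u$ has a positive lower bound on $[0,1]$, uniformly in $p$. By Lemma~\ref{lem:analytic} this derivative is Lipschitz in $\theta$, uniformly in $p$. So it stays positive for nearby weights.

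(c) By Lemma~\ref{lem:analytic} and Bernstein's theorem on approximation of analytic functions, the guided function is within $C(1+\gamma)\exp(-cJ)$ of a real polynomial of degree less than $J$ on $[0,1]$. If this bound were below $1/2$, the polynomial would alternate in sign at $0,1/J,\dots,1$. It would then have $J$ zeros, which is impossible. \qed

\subsection{Proof of Theorem~\ref{thm:order}}

Suppose that one output coordinate, listed over $J$ queries, has the form $\Psi(u(p))\in\R^J$. Here $u(p)$ lies in a compact subset of $\R^k$ near which $\Psi$ is analytic. Cover this subset by finitely many closed boxes near which $\Psi$ is analytic. The guided lists lie in the image of
\[
(u,u',\gamma)\mapsto\Psi(u')+\gamma\big(\Psi(u)-\Psi(u')\big),
\]
with $u,u'$ in these boxes and $\gamma\in\R$. This map is definable in the o-minimal structure $\R_{\rm an}$. In such a structure, neither taking images nor taking closures increases dimension \cite{dries}. So the guided lists are nowhere dense if $J>2k+1$. It remains to find such a representation with $k$ independent of $J$.

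(a) Let $u(p)$ consist of the word counts divided by $n+1$, together with $1/(n+1)$. Without the mask, all copies of a word have the same states. Each head returns a ratio of sums weighted by the entries of $u$, with positive denominator. So the output is analytic near the simplex containing $u(p)$. For $L=1$ the mask does not affect the output. Finally, any list of values at distinct vector queries extends to a continuous function.

(b) Take $J$ texts with the same word counts and the same last word. For $L=1$ their outputs coincide. For $L=2$, the states $w^2$ of all their tokens are analytic functions of the above $u(p)$. The state $w^2$ of the last token is the same for all $J$ texts, and hence so are its query vectors. Append to $u(p)$ the contributions of the context to the numerators and denominators of its $H$ second-layer heads, divided by $n+1$. These $D+H$ additional numbers are bounded, and the full denominators, divided by $n+1$, stay bounded away from zero. This gives the required representation. Apply it to a nonzero row of $U$. \qed

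\section{Auxiliary Results}\label{app:D}

We use two known tools. The first is a form of parametric transversality.

\begin{lemma}\label{lem:trans}
Let $\Omega$ be a smooth manifold of dimension less than $s$, and let $F:\Omega\times\R^k\to\R^s$ be smooth. Suppose its derivative in the second variable is onto at every zero. Then $F(\cdot,W)$ has no zero for almost every $W$.
\end{lemma}
\begin{proof}
The zero set is a manifold of dimension less than $k$, so its projection to $\R^k$ is null.
\end{proof}

The second is propagation of smallness, which goes back to Vessella; see \cite[Theorem~4]{apraiz}.

\begin{lemma}\label{lem:small}
Let $\Theta$ be a closed real ball, let $\Omega$ be a complex neighborhood of the concentric ball of twice the radius, and let $C_0,\delta>0$. There are $C,\kappa>0$ such that
\[
\sup_\Theta|g|\le C\big(\sup_S|g|\big)^\kappa
\]
for every holomorphic $g$ on $\Omega$ that is real at real points and satisfies $|g|\le C_0$, and every measurable $S\subset\Theta$ of measure at least $\delta$.
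\end{lemma}

\section{Proofs for Section~\ref{sec:4}}\label{app:E}

\subsection{Lie Brackets at $M_*$}

Fix a countable base of open subsets of $G$ that have Haar-null boundaries, and include $G$ in it. A \emph{coloring} is a map $\chi:G\to\cV$ that equals some word on one set of this base and equals $o$ elsewhere. Put $X_\chi=\int_GX_{\chi(\varphi),\varphi}\,d\varphi$. The field $X_o$ is one of these. We use the convention $[X,Y]=\dd Y\,X-\dd X\,Y$. For $k\ge1$, let $\cW_k$ be the real span of the values at $M_*$ of the brackets of \emph{order} $k$,
\[
[X_{\chi_k},[\dots,[X_{\chi_1},X_{\chi_0}]\dots]],
\]
and put $\cW=\sum_{k\ge1}\cW_k$.

\begin{lemma}\label{lem:dense}
Under Assumption~\ref{ass}, $\cE\subset\overline\cW$.
\end{lemma}

\begin{proof}
Let $\Phi$ be nondegenerate. For $\alpha=(a,\varphi)\in\cV\times\Phi$, put $Y_\alpha=X_\alpha-X_{\alpha^\circ}$. Let $\chi$ equal $a$ on a base set that shrinks to $\varphi$. Then $X_\chi-X_o$, divided by the measure of that set, converges to $Y_\alpha$ uniformly on a complex neighborhood of $M_*$. By Cauchy's estimates, every nested bracket of two or more of the fields $Y_\alpha$ has its value at $M_*$ in $\overline\cW$.

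Work near $M_*$ in the real part of $\mathcal B$. Let $\mathfrak m$ consist of the finite combinations of these nested brackets with real analytic functions as coefficients. Every field in $\mathfrak m$ has its value at $M_*$ in $\overline\cW$. By the Leibniz rule, $[Y_\beta,\mathfrak m]\subset\mathfrak m$. For $l\ge2$ and a multi-index $\nu\ne0$, define the field
\[
P^\nu_{\alpha,l}(M)=(\partial_w^\nu\delta^l)\big(\varphi,w^l_\alpha(M)\big).
\]
We show by induction on $|\nu|$ that all these fields belong to $\mathfrak m$. For any field $Z$, the chain rule gives
\begin{equation}\label{eq:chain}
\dd X_\alpha\,Z=\sum_{l\ge2}\sum_{i=1}^D(\dd w^l_\alpha\,Z)_i\,P^{\be_i}_{\alpha,l}.
\end{equation}
So $[Y_\beta,Y_\alpha]$ is a combination of the fields $P$ with $|\nu|=1$. At $M_*$, the inner product of its coefficient vector with $\zeta$ is $\widehat F(\alpha,\beta)-\widehat F(\beta,\alpha)$. By nondegeneracy, these coefficient vectors span the whole coefficient space. Cramer's rule now gives the case $|\nu|=1$.

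The $(\alpha,l)$ block of each coefficient vector is a combination of the vectors $\dd w^l_\alpha\,Y_\beta$, for $\beta\in\cV\times\Phi$. These vectors therefore span $\R^D$ at $M_*$. If $P^\nu_{\alpha,l}\in\mathfrak m$, then $\mathfrak m$ contains
\[
[Y_\beta,P^\nu_{\alpha,l}]+\dd Y_\beta\,P^\nu_{\alpha,l}=\sum_i(\dd w^l_\alpha\,Y_\beta)_i\,P^{\nu+\be_i}_{\alpha,l},
\]
since the second term on the left lies in $\mathfrak m$ by \eqref{eq:chain} and the case $|\nu|=1$. Cramer's rule gives $P^{\nu+\be_i}_{\alpha,l}\in\mathfrak m$ for each $i$, which completes the induction.

Now let a continuous real-linear functional vanish on $\cW$. For $\varphi\in\Phi$ and $l\ge2$, its composition with $\delta^l(\varphi,\cdot)$ is real analytic on the unit ball, and all its derivatives of positive order vanish at one point. So it is constant. By Assumption~\ref{ass} and continuity, this holds for every $\varphi\in G$. The functional thus vanishes on $\cE$, and the Hahn--Banach theorem finishes the proof.
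\end{proof}

\begin{lemma}\label{lem:raise}
If $1\le j\le k$, then $\cW_j\subset\cW_k+\dots+\cW_{k+L-1}$.
\end{lemma}

\begin{proof}
The operator $A=\dd X_o(M_*)$ is strictly triangular with respect to the layers, so $A^L=0$. A bracket $Z$ of order $j$ is homogeneous of degree $-j$. Since $X_o(M_*)=M_*$, Euler's identity gives
\[
[X_o,Z](M_*)=-(j+A)Z(M_*).
\]
By iteration, $P_i(A)Z(M_*)\in\cW_{j+i}$, where $P_i(u)=\prod_{0\le i'<i}(j+i'+u)$. The polynomials $P_i/P_{k-j}$, for $k-j\le i<k-j+L$, have degrees $0,\dots,L-1$. Since $P_{k-j}(0)\ne0$, some combination of them is the inverse of $P_{k-j}$ modulo $u^L$. The same combination of the operators $P_i(A)$ is the identity.
\end{proof}

\subsection{The Reference Contexts}\label{app:contexts}

Apply Dirichlet's simultaneous approximation theorem to $m\omega/2\pi$. It gives a multiple $N$ of $m$, with $m\le N\le m^{3r+1}$, such that $N\omega\equiv\rho\pmod{2\pi}$ and $|\rho|_\infty\le2\pi m^{-3}$. Put $n=n_m=mN$, so that
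\begin{equation}\label{eq:length}
m^2\le n\le m^{3r+2}.
\end{equation}
Our contexts consist of $m$ \emph{cells} of length $N$. The cell of a coloring $\chi$ is the text $\chi(0)\chi(\omega)\cdots\chi((N-1)\omega)$.

A \emph{type} of order $k\ge1$ is a sequence $(\chi_0,\dots,\chi_k)$ of colorings, in which $\chi_2,\dots,\chi_k$ may also be empty. A \emph{size} is a power of two $s\in[m^{1/3},m^{2/3}]$, and we put $\tau=s/m$. Given a type and a size, let $\sU_i$ consist of $s$ cells of $\chi_i$, and let $X_i=X_{\chi_i}$. If $\chi_i$ is empty, $\sU_i$ is empty and $X_i=0$. Define
\begin{align*}
\sA_1&=\sU_0\sU_1,&\sB_1&=\sU_1\sU_0,&S_1&=X_0+X_1,&Z_1&=[X_0,X_1],\\
\sA_i&=\sB_{i-1}\sU_i\sA_{i-1},&\sB_i&=\sA_{i-1}\sU_i\sB_{i-1},&S_i&=2S_{i-1}+X_i,&Z_i&=[S_{i-1}+X_i,Z_{i-1}].
\end{align*}
The texts $\sA=\sA_k$ and $\sB=\sB_k$ are rearrangements of each other. We call $Z_k(M_*)$ the \emph{direction} of the type. Subtracting the field $Z_i$ with $\chi_i$ empty from the field $Z_i$ with $\chi_i=\chi$ gives $[X_\chi,Z_{i-1}]$. By induction, the directions of order $k$ span $\cW_k$.

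Enumerate the countably many types. The \emph{bank} is a concatenation of \emph{slots}. For each of the first $I_m$ types and each size, it has $I_m$ slots containing $\sA$ and $I_m$ slots containing $\sB$. We take $I_m$ as large as possible subject to the bank having at most $m^{3/4}$ cells. The sizes sum to at most $2m^{2/3}$, so $I_m\to\infty$. The context $p'_m$ consists of copies of $o$ followed by the bank, and has total length $n$. To \emph{switch} a slot is to replace $\sB$ by $\sA$ or conversely.

\begin{lemma}\label{lem:switch}
Fix a type of order $k$. Replacing $\sB$ by $\sA$ in one of its slots changes the cache of the whole context by
\[
\tau^{k+1}\big(Z_k(M_*)+o(1)\big),
\]
and changes its first component by $O(\tau^{k+1}m^{-2k})$. These estimates hold as $m\to\infty$, uniformly in the slot, its size and the contents of the other slots.
\end{lemma}

\begin{proof}
\emph{Step (1): The action of cells.} Describe the state at the start of a cell by $(M,\vartheta)$. Here $M$ is the sum of the evaluation functionals of the earlier tokens, each with weight $1/n$, and $\vartheta=i\rho$ after $i$ cells. Thus $|\vartheta|=O(m^{-2})$. A sequence $\mathsf C$ of cells acts on this state by a map $F_{\mathsf C}$.

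Each token changes $M$ by $O(1/n)$, and each cell changes $\vartheta$ by $\rho$. So every part of the bank acts holomorphically, as $\mathrm{id}+O(m^{-1/4})$, on a fixed complex ball around $(M_*,0)$. All estimates below are uniform on such a ball. By Cauchy's estimates we may differentiate them after shrinking the ball, which we do only finitely often.

Extend the fields by
\[
X_\chi(M,\vartheta)=\Big(\int_GX_{\chi(\varphi),\varphi+\vartheta}(M)\,d\varphi,\ 0\Big).
\]
At $\vartheta=0$ their brackets are the original ones. During $\sU_i$, the cache moves by $O(\tau)$, and $\vartheta$ moves by $s\rho=O(\tau m^{-2})$. The phases $0,\omega,\dots,(N-1)\omega$ equidistribute in $G$, the discontinuities of $\chi_i$ form a null set, and each $X_{a,\varphi}$ is uniformly Lipschitz in $\varphi$. Hence
\[
F_{\sU_i}=\mathrm{id}+\tau(X_i+o(1)),\qquad F_{\sB_i}=\mathrm{id}+\tau(S_i+o(1)).
\]

\emph{Step (2): Commutators.} Put $d_i=F_{\sA_i}-F_{\sB_i}$. We claim that $d_i=\tau^{i+1}(Z_i+o(1))$. Write $F_{\sU_i}=\mathrm{id}+\tau\tilde X_i$. Then
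\[
d_1=\tau\big(\tilde X_1\circ F_{\sU_0}-\tilde X_1\big)-\tau\big(\tilde X_0\circ F_{\sU_1}-\tilde X_0\big)=\tau^2([X_0,X_1]+o(1)).
\]
For $i\ge2$, put $\Psi=F_{\sB_{i-1}}\circ F_{\sU_i}-\mathrm{id}$ and $S=S_{i-1}+X_i$, so that $\Psi=\tau(S+o(1))$. We have the exact identity
\[
d_i=\big(d_{i-1}\circ F_{\sU_i}\circ F_{\sB_{i-1}}-d_{i-1}\big)-\big(\Psi\circ F_{\sA_{i-1}}-\Psi\circ F_{\sB_{i-1}}\big).
\]
The first difference is $\tau^{i+1}(\dd Z_{i-1}\,S+o(1))$ and the second is $\tau^{i+1}(\dd S\,Z_{i-1}+o(1))$. This proves the claim.

By Lemma~\ref{lem:filler}, the state before any slot is $(M_*,0)+o(1)$. The part of the bank after the slot has derivative $\mathrm{id}+o(1)$. The first assertion follows.

\emph{Step (3): The first layer.} The contribution of a sequence of cells to the first component depends only on $\vartheta$. So only the switched slot matters, and the change is the first component $d_k^1(\vartheta)$ of $d_k$. The first identity in Step (2) gives $d_1^1=O(\tau\cdot s|\rho|)$. The second gives $d_i^1(\vartheta)=d_{i-1}^1(\vartheta+c_is\rho)-d_{i-1}^1(\vartheta)$ for a constant $c_i$. Each step therefore gains a factor $O(s|\rho|)=O(\tau m^{-2})$.
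\end{proof}

\subsection{Proof of Proposition~\ref{prop:control}}

\paragraph{Step (1): One move.}
Fix $C>0$, and take $k$ so large that
\[
\frac{k/2}{k+L}>\frac13,\qquad\frac{k/2+C}{k+1}<\frac23,\qquad 2k\ge C.
\]
Fix finitely many distinct types, with directions $u_i$ and orders $k_i\in[k,k+L)$, and fix $\delta\in(0,1)$. Let $\mu\in[m^{-k/2-C},m^{-k/2}]$, and let $y_i$ be real numbers bounded independently of $m$. By the choice of $k$, for large $m$ there are sizes $s_i=\tau_im$ with
\begin{equation}\label{eq:sizes}
2^{-k-L}\delta\mu<\tau_i^{k_i+1}\le\delta\mu.
\end{equation}
Switch $\lfloor|y_i|\mu/\tau_i^{k_i+1}\rfloor$ unused slots of type $i$ and size $s_i$, from $\sB$ to $\sA$ if $y_i>0$ and conversely otherwise. The number of switches is bounded. By Lemma~\ref{lem:switch}, the cache changes by
\begin{equation}\label{eq:move}
\mu\Big(\sum_iy_iu_i+\mathrm{err}\Big),\qquad\|\mathrm{err}\|\le\delta\sum_i\|u_i\|+o(1),
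\end{equation}
and its first component changes by $O(\mu m^{-2k})$. These estimates are uniform in $\mu$, in the $y_i$ and in earlier switches.

\paragraph{Step (2): Part (a).}
By Lemmas~\ref{lem:dense} and~\ref{lem:raise}, for large $k$ the vector $\eta$ is within $\varepsilon/2$ of a combination $\sum_iy_iu_i$ of directions with orders in $[k,k+L)$. Apply one move with $\mu=m^{-k/2}$ and small $\delta$.

\paragraph{Step (3): Part (b).}
The real vector space $\Pi(\cW)$ has finite dimension, so it contains $\Pi(\cE)$ by Lemma~\ref{lem:dense}. By Lemma~\ref{lem:raise}, for every large $k$ it has a basis $(\Pi u_i)$, where the $u_i$ are directions with orders in $[k,k+L)$.

Contexts of equal length have the same phases. Hence the components $l\ge2$ of any $\Delta$ form an element of $\cE$, and the residual $\Pi(\lambda\eta_m-\Delta)$ always lies in $\Pi(\cW)$. Let $B_0=1+\sup_m|\Pi\eta_m|$, and start from $\Delta=0$. Suppose that after $j$ moves the residual has norm at most $B_0\mu$, where $\mu=2^{-j}\lambda$. Write it as $\mu\sum_iy_i\Pi u_i$. The $y_i$ are bounded independently of $j$ and $m$. For a fixed small $\delta$ and large $m$, the move \eqref{eq:move} leaves a residual of norm at most $B_0\mu/2$. We stop as soon as $2^{-j}\le m^{-C}$.

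By \eqref{eq:sizes}, each pair of a type and a size is used in at most $k+L$ moves. Since $I_m\to\infty$, unused slots are always available. Summing the geometric series of changes gives $\|\Delta\|=O(\lambda)$ and $\|\Delta^1\|=O(\lambda m^{-2k})$. \qed

\subsection{Proof of Theorem~\ref{thm:vector}}

\paragraph{Step (1): Polynomials in the last layer.}
For a real polynomial $\pi$ on $\R^D$ with $\pi(0)=0$, put $\eta_\pi=(\pi(\partial_w)\delta^L)(0,0)$. It is a limit of combinations of finite differences, so $\eta_\pi\in\cE$. By \eqref{eq:test},
\[
\eta_\pi(\psi_q^{Lh})=\big(\pi(\xi),\,V^{Lh}\nabla\pi(\xi)\big),\qquad\xi=(K^{Lh})^\top q.
\]
For the last token of a query $x$, let $\xi_h(x)$ be this vector for head $(L,h)$. Let $v_h(x)$ be the output of that head and $\Sigma_h(x)$ its normalized denominator. Let $\Gamma(x)$ be the derivative of $y\mapsto\nm(y+W^Lg^L(\nm y))$ at the state $y^L$ of that token. Component $L$ of the cache does not affect any $w^l$ with $l\le L$. So the derivative of the output in the direction $\eta_\pi$ is
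\begin{equation}\label{eq:response}
U\,\Gamma(x)\sum_hO^{Lh}\,\frac{V^{Lh}\nabla\pi(\xi_h(x))-\pi(\xi_h(x))\,v_h(x)}{\Sigma_h(x)}.
\end{equation}
This formula holds for text queries too. In the rest of this proof it is evaluated at phase $0$, cache $M_*$ and $t=0$.

\paragraph{Step (2): General position.}
For almost every $\theta$, the matrix $O^{L1}$ is injective, and the $2d_h$ rows of $K^{L1}$ and $V^{L1}$ are independent. We claim that, also for almost every $\theta$:
\begin{itemize}
\item[(i)] $\xi_1$ is injective on $\R^{d_x}$, and its image is disjoint from that of $\xi_h$ for $h\ne1$;
\item[(ii)] $U\Gamma(x)O^{L1}$ is onto $\R^{d_y}$ for every $x\in\R^{d_x}$.
\end{itemize}
We apply Lemma~\ref{lem:trans} to one weight matrix at a time. The exceptional sets are Borel, so Fubini's theorem applies.

The state $z^1(x)=Ex+\bar e+\cP(0)$ is injective and nowhere zero for almost every $(E,\bar e)$. Each sublayer replaces the state $z(x)$ by $z(x)+Wg(x)$, where $W$ is $O^l$ or $W^l$. Neither $z$ nor $g$ depends on $W$, because component $l$ of $M_*$ involves only earlier layers. Apply the lemma to $z(x)+Wg(x)$, and to $z(x)-z(x')+W(g(x)-g(x'))$ for $x\ne x'$. At a zero, the vector multiplying $W$ is nonzero, so the derivative in $W$ is onto. Since $2d_x<D$, both properties are preserved. Thus $w^L(x)$ is injective and nowhere zero.

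Next apply the lemma, in the variable $Q^{L1}$, to $Q^{L1}(w^L(x)-w^L(x'))$ for $x\ne x'$, and to $Q^{L1}w^L(x)-K^+\xi_h(x')$. Here $K^+$ is a left inverse of $(K^{L1})^\top$. Since $2d_x<d_h$, this gives (i).

Up to an invertible left factor, $\Gamma(x)=I+W^LS(x)$, with $S(x)$ independent of $W^L$. Apply the lemma to $(I+W^LS(x))O^{L1}u$ for $|u|=1$. Since $d_x+d_h-1<D$, the matrix $\Gamma(x)O^{L1}$ is injective for every $x$. Finally apply it, in the variable $U$, to $y^\top U\Gamma(x)O^{L1}$ for $|y|=1$. Since $d_x+d_y-1<d_h$, this gives (ii).

\paragraph{Step (3): The responses are dense.}
Fix such a $\theta$ that also satisfies Assumption~\ref{ass}. Let $f_0\in C(\cK,\R^{d_y})$. By (ii), the pseudoinverse gives a continuous $u:\cK\to\R^{d_h}$ with $U\Gamma O^{L1}u/\Sigma_1=f_0$. By (i), there is a smooth $g:\R^D\to\R^{d_h}$ such that $g\circ\xi_1$ is as close to $u$ as we wish, and $g=0$ near $\xi_h(\cK)$ for $h\ne1$. Choose $Y\in\R^{D\times d_h}$ with $K^{L1}Y=0$ and $V^{L1}Y=I$, and put
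\[
\tilde\pi(\xi)=\xi^\top Yg(\xi).
\]
On $\xi_1(\cK)$ we have $\xi^\top Y=0$, so $\tilde\pi=0$ and $V^{L1}\nabla\tilde\pi=g$ there. Also $\tilde\pi$ vanishes at $0$ and near the other sets $\xi_h(\cK)$. Approximate $\tilde\pi$ in $C^1$ on a large ball by a polynomial $\pi$ with $\pi(0)=0$. Then \eqref{eq:response} is as close to $f_0$ as we wish, uniformly on $\cK$.

\paragraph{Step (4): Combining the results.}
Write $\Psi_x(M,\vartheta,t)$ for the output when the query starts at phase $\vartheta$. For a rearrangement $p$ of $p'_m$, we have $\T(x;p)=\Psi_x(M(p),m\rho,1/n)$. Let $\mathcal L:\mathcal B\to C(\cK,\mathbb C^{d_y})$ be the derivative of $\Psi$ in $M$ at $(M_*,0,0)$. It is a bounded operator. Put $f_0(x)=f(x)-\Psi_x(M_*,0,0)$, and choose $\pi$ with $\|\mathcal L\eta_\pi-f_0\|<\varepsilon/3$.

Proposition~\ref{prop:control}(a) gives $p$ and $\gamma=m^{k/2}$ such that $\gamma\Delta$ is bounded and $\|\mathcal L(\gamma\Delta-\eta_\pi)\|<\varepsilon/3$. Both caches tend to $M_*$, while $m\rho$ and $1/n$ tend to $0$. Therefore, uniformly on $\cK$,
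\[
\T_\gamma(x;p,p'_m)=\Psi_x(M_*,0,0)+\mathcal L(\gamma\Delta)(x)+o(1).
\]
For large $m$ this is within $\varepsilon$ of $f(x)$. \qed

\subsection{Proof of Theorem~\ref{thm:text}}

For a text $x$, let $\xi_{h,m}(x)$ be the vector $\xi_h(x)$ computed with the actual context $p'_m$. We first show that these vectors are polynomially separated.

\begin{lemma}\label{lem:separate}
Let $L\ge3$ and $\cP=0$, and let $\cX$ be a finite set of texts. For almost every $\theta$ there is $C_0$ such that, for infinitely many $m$, the points $0$ and $\xi_{h,m}(x)$, for $h\le H$ and $x\in\cX$, have pairwise distances at least $m^{-C_0}$.
\end{lemma}

\begin{proof}
Each $\xi_{h,m}(x)$ converges to its value at $(M_*,0,0)$. This value is analytic in $\theta$, linear in $Q^{Lh}$, not identically zero, and independent of $Q^{Lh'}$ for $h'\ne h$. So for almost every $\theta$ the limits are nonzero, and limits belonging to different heads are distinct. It remains to treat
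\[
g_m(\theta)=|\xi_{h,m}(x)-\xi_{h,m}(x')|^2,\qquad x\ne x'.
\]

\emph{Step (1): Separation for some weights.} For a word $b$, consider the following weights, indexed by $(u_0,u_1,u_2)\in[0,1]^3$. Put $e_b=u_0\be_1$. For $l=1,2$, put $V^{l1}=\be_1\be_1^\top$ and $O^{l1}=u_l\be_1\be_1^\top$. Put $Q^{Lh}=\be_1\be_1^\top$ and $K^{Lh}=[I_{d_h}\ 0]$. Set all other weights to zero. Attention is then uniform in the first two layers, all states are nonnegative multiples of $\be_1$, and $|\xi_{h,m}(x)|$ is the first coordinate of the last state $w^L$. Let $\phi_m(u_0,u_1,u_2)$ be the difference between these coordinates for $x$ and for $x'$. Then $g_m\ge\phi_m^2$.

Let $\mathcal C$ send a sequence to its running averages, let $\mathbf 1_b$ mark the occurrences of $b$ in the input, and put $c=\varepsilon_0^{-1/2}$. At $u_0=0$, the derivative in $u_0$ of the sequence of first coordinates of $w^L$ is
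\[
c\,(I+cu_2\mathcal C)(I+cu_1\mathcal C)\mathbf 1_b.
\]
Let $x$ and $x'$ have lengths $J$ and $J'$. If $J=J'$, let $d_j$ be the difference between the numbers of occurrences of $b$ among their first $j$ words. Choose $b$ so that some $d_j\ne0$. Then
\[
\partial_{u_0}\partial_{u_1}\partial_{u_2}\phi_m(0)=\frac{c^3}{n+J}\sum_{j=1}^J\frac{d_j}{n+j}
\]
is a fixed nonzero rational function of $n$. If $J\ne J'$, choose any $b\ne o$. Its count $n_b$ in $p'_m$ tends to infinity and is $o(n)$. If $x_b$ and $x'_b$ are its counts in the two texts, then
\[
\partial_{u_0}\partial_{u_1}\phi_m(0)=c^2\,\frac{n(x_b-x'_b)+n_b(J'-J)+O(1)}{(n+J)(n+J')},
\]
and the numerator tends to infinity in modulus.

In either case, some derivative of order at most three has modulus at least $n^{-C}$ for large $m$. By Lemma~\ref{lem:analytic}, the derivatives of $\phi_m$ of order at most four are uniformly bounded. The corresponding forward difference quotient with step $n^{-C-1}$ therefore has modulus at least $n^{-C}/2$. Together with \eqref{eq:length}, this gives $\sup_\Theta g_m\ge m^{-C'}$ for large $m$, where $\Theta$ is any ball containing the above weights.

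\emph{Step (2): Separation for most weights.} Fix such a ball and $\delta>0$. By Lemma~\ref{lem:analytic}, Lemma~\ref{lem:small} applies to all the $g_m$ with the same constants. If $2\kappa C_0>C'$, it shows that $\{\theta\in\Theta:g_m(\theta)<m^{-2C_0}\}$ has measure less than $\delta$ for large $m$. Take one $C_0$ for all $h,x,x'$. The union of these sets has measure at most $H(\#\cX)^2\delta$. By Fatou's lemma, so does the set of $\theta$ that lie in this union for all large $m$. Let $\delta\to0$, and then let the ball grow.
\end{proof}

We now prove the theorem. There are only countably many finite sets of texts. So almost every $\theta$ satisfies Assumption~\ref{ass} and the conclusion of Lemma~\ref{lem:separate} for all of them. We may also assume that $O^L$ is invertible and that every $V^{Lh}$ is onto. Finally, we may assume that $\Gamma(x)$ is invertible at $(M_*,0,0)$ for every text $x$, since its determinant is analytic in $\theta$ and nonzero when $W^L=0$. Fix $\cX$, $f$ and $B$, and restrict $m$ to the infinite set given by Lemma~\ref{lem:separate}.

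\paragraph{Step (1): Exact interpolation.}
As before, $\T(x;p)=\Psi_x(M(p),m\rho,1/n)$, where $\Psi_x$ is bounded and holomorphic near $(M_*,0,0)$. Let $\mathcal L_{x,m}$ be its derivative in $M$ at $(M(p'_m),m\rho,1/n)$.

Enumerate the points $\xi_{h,m}(x)$ as $\zeta_1,\dots,\zeta_J$, and put $\zeta_0=0$. For any vectors $u_i$, the polynomial
\[
\pi_m(\xi)=\sum_{i=1}^Ju_i\cdot(\xi-\zeta_i)\prod_{0\le j\le J,\ j\ne i}\frac{|\xi-\zeta_j|^2}{|\zeta_i-\zeta_j|^2}
\]
vanishes at all these points and has gradient $u_i$ at $\zeta_i$. By \eqref{eq:response} and the rank conditions above, we can choose bounded $u_i$ such that
\begin{equation}\label{eq:exact}
\mathcal L_{x,m}\,\eta_{\pi_m}=f(x)-\T(x;p'_m)\qquad\text{for all }x\in\cX.
\end{equation}
The degree of $\pi_m$ is bounded, and its coefficients are $O(m^{C_1})$ with $C_1=2JC_0$. So $\eta_m=m^{-C_1}\eta_{\pi_m}$ is bounded in $\cE$.

\paragraph{Step (2): Finitely many test functions suffice.}
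The output depends on the cache only through its evaluations on the functions \eqref{eq:test}. By the chain rule, for any $\eta\in\mathcal B$,
\[
\mathcal L_{x,m}\,\eta=\sum_{j,l,h}C_{jlh}\;\eta^l\big(\psi^{lh}_{q_j^{lh}}\big).
\]
Here $j$ runs over the tokens of $x$, the $q_j^{lh}$ are their query vectors after $p'_m$, and the matrices $C_{jlh}$ are bounded in $m$. By Lemma~\ref{lem:filler} and the length of the bank, $\|M(p'_m)-M_*\|=O(m^{-1/4})$. So each $q_j^{lh}$ is within $O(m^{-1/4})$ of its value at $(M_*,0,0)$.

Fix an integer $C>C_1+(3r+2)B$. Expand each map $q\mapsto\psi_q^{lh}$ to order $4C$ about these limiting values. The remainders have norm $O(m^{-C})$. Let $\Pi$ evaluate the components $l\ge2$ on the finitely many Taylor coefficients that arise, for all $x\in\cX$. Then $\Pi$ does not depend on $m$, and
\begin{equation}\label{eq:jets}
|\mathcal L_{x,m}\,\eta|=O\big(\|\eta^1\|+|\Pi\eta|+m^{-C}\|\eta\|\big).
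\end{equation}

\paragraph{Step (3): Combining the results.}
Apply Proposition~\ref{prop:control}(b) with some $k\ge2C$, and put $\gamma=m^{C_1}/\lambda=m^{C_1+k/2}$. The first component of $\eta_m$ is zero, so \eqref{eq:jets} gives $\mathcal L_{x,m}(\Delta-\lambda\eta_m)=O(\lambda m^{-C})$. By Taylor's formula,
\[
\T(x;p)-\T(x;p'_m)=\mathcal L_{x,m}\Delta+O(\lambda^2)=\lambda\,\mathcal L_{x,m}\eta_m+O(\lambda m^{-C}).
\]
Multiplying by $\gamma$ and using \eqref{eq:exact}, we obtain $\T_\gamma(x;p,p'_m)=f(x)+O(m^{C_1-C})$. By \eqref{eq:length}, the error is at most $n^{-B}$ for large $m$, and $\gamma\le n^{O(1)}$. \qed

\subsection{Proof of Corollary~\ref{cor}}

(a) Apply Theorem~\ref{thm:text} to the target logits on all texts of length at most $2J$. The laws in question depend continuously on these finitely many logits.

(b) We have $|\T|\le\|U\|$. Let $f_i$ equal $\|U\|+1$ on $\cK_i$ and $-\|U\|-1$ on the other sets. Apply Theorem~\ref{thm:vector} to each $f_i$, with $\varepsilon=1$ and one common large $m$. For $x\in\cK_j$ and $i\ne j$, formula \eqref{eq:cfg} then gives $\T(x;p_j)>\T(x;p'_m)>\T(x;p_i)$. \qed

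\end{document}
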